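# The Long-Horizon Limit of Sinkhorn Distributionally Robust State Estimation Is a Constant-Gain $\mathcal H_\infty$ Observer

Claude

*Autonomous unpublished manuscript*

**Abstract**—Sinkhorn distributionally robust state estimation (DRSE) fits a full-memory observer to $N$ sampled disturbance trajectories of length $T$, and it is recommended when samples are scarce. We determine which observer it produces when $T\to\infty$ and $N=o(T)$. First, the observer is eliminated exactly from the design problem, which leaves one multiplier and one $N\times N$ matrix. For a time-invariant plant, a white reference measure and stationary ergodic disturbances, we then prove that the optimal design converges, in mean square per step, to a constant-gain Luenberger observer: the central $\mathcal H_\infty$ predictor. Its level solves an explicit scalar convex problem, which also yields the limits of the worst-case and out-of-sample errors. The scalar problem can have a kink, in which case the gain does not change over a whole interval of radii. Finally, under white noise, we prove that every Wasserstein design with a valid performance certificate is worse than the Kalman filter by an explicit amount, whatever its radius. A certified Sinkhorn design can make this loss arbitrarily small.

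## I. Introduction

Every state estimator rests on a model of the disturbance. The Kalman filter takes its covariance as known, whereas the $\mathcal H_\infty$ filter assumes only bounded energy. Distributionally robust state estimation (DRSE) lies between them: it minimizes the worst mean squared error (MSE) over a ball of distributions. Feng, Li, Ding, Ye and Shang [1] center this ball at the empirical distribution of $N$ disturbance trajectories and use the Sinkhorn distance [2]. They optimize over all linear observers with memory through system level synthesis (SLS). This design and its control counterpart [3], [4] are advocated for small samples, and the infinite-horizon case is left open in [1].

Much is known when the center of the ball is a given nominal law [5]–[8]. The closest result is due to Kargin, Hajar, Malik and Hassibi [6], who characterize the infinite-horizon Wasserstein filter for a white nominal law and show that it is non-rational. Kim and Yang [9] relate Wasserstein control to $\mathcal H_\infty$ control when an empirical law is perturbed separately at each stage. These results do not cover a ball around $N$ whole trajectories, whose center is random, nonstationary and of rank at most $N$. For static regression, exact asymptotics are obtained in [10], and it is shown in [11] that adversarial training returns the minimum-norm interpolator for all small radii. The latter is a static analogue of the gain locking found below.

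This paper asks what the Sinkhorn observer becomes when the horizon is long compared with the sample size. Its contributions are the following.

- We eliminate the observer from the SLS program (Theorem 1). For arbitrary data, we bound the distance between the optimal observer and a central $\mathcal H_\infty$ observer (Theorem 2).
- For $N=o(T)$, we compute the limits of the optimal observer, its worst-case MSE and its out-of-sample MSE (Theorem 3). We identify up to three regimes of the radius, in one of which the gain is locked (Corollary 1).
- We prove a separation between certified Wasserstein and Sinkhorn designs that holds for all Wasserstein radii at once (Corollary 2).

Section II recalls the design problem, Section III states the results, and Section IV solves two examples in closed form. Section V concludes. All proofs are in the Appendix.

*Notations:* $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_*$ are the spectral, Frobenius and trace norms, and $a_+=\max\{a,0\}$. Transfer functions are evaluated at $z=e^{\mathrm i\omega}$, a superscript $*$ is the conjugate transpose, and $\langle f\rangle=\frac1{2\pi}\int_{-\pi}^{\pi}f\,{\rm d}\omega$. Random quantities converge in probability, and $o_P$, $O_P$ have their usual meaning.

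## II. Preliminaries

We use the setting of [1]. The plant is
$$x(t+1)=A_tx(t)+B_tw(t),\qquad y(t)=C_tx(t)+D_tw(t),$$
where we take each $D_t$ to have full row rank. The observer is
$$\hat x(t+1)=A_t\hat x(t)+\sum_{i=0}^tL_{i|t}\,[y(i)-C_i\hat x(i)],\qquad \hat x(0)=0. \tag{1}$$
The residuals and the outputs determine each other causally, so (1) generates exactly the linear estimators $\hat x(t)=\sum_{s<t}K_{ts}y(s)$. Let $\xi$ stack $x(0),w(0),\dots,w(T-1)$, and let $\bar e$ stack the errors $e(t)=x(t)-\hat x(t)$, $0\le t\le T$.

Let $\hat{\mathbb P}_N$ be the empirical law of samples $\hat\xi_1,\dots,\hat\xi_N$. Fix $\epsilon\ge0$ and $\Sigma\succ0$. The Sinkhorn DRSE minimizes the supremum of $\mathbb E_{\mathbb P}\|\bar e\|^2$ over all $\mathbb P$ with
$$\inf_{\pi}\Big\{\mathbb E_\pi\|\xi-\xi'\|^2+\epsilon\,{\rm KL}\big(\pi\,|\,\hat{\mathbb P}_N\otimes\mathcal N(0,\Sigma)\big)\Big\}\le\theta,$$
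where $\pi$ ranges over couplings of $\hat{\mathbb P}_N$ and $\mathbb P$. The case $\epsilon=0$ is the Wasserstein DRSE. We call the optimal value $J^\star$ the *certificate*. It is *valid* if the MSE under the true law is at most $J^\star$.

Put $\delta=\epsilon/2$, $\Omega=I+\delta\Sigma^{-1}$ and $\zeta=\Omega^{1/2}\xi$, and write $x(t)=S_t\zeta$, $y(t)=H_t\zeta$. Then $\bar e=E\zeta$, where $E$ has block rows
$$E_t=S_t-\sum_{s<t}K_{ts}H_s,\qquad 0\le t\le T. \tag{2}$$
These normalized system responses form an affine space $\mathcal E$. Let $\underline\lambda_T=\min_{E\in\mathcal E}\|E\|_2^2>0$, and set
$$X=\frac{\Omega^{-1/2}[\hat\xi_1\ \cdots\ \hat\xi_N]}{\sqrt N},\qquad \theta_0=\delta\log\det\Big(I+\frac\Sigma\delta\Big)+\frac1N\sum_{i}\hat\xi_i^\top(I-\Omega^{-1})\hat\xi_i,$$
with $\theta_0=0$ if $\epsilon=0$. For $\lambda>\|E\|_2^2$, define
$$\mathcal I_\lambda(E)=-\lambda\log\det\Big(I-\frac{E^\top E}\lambda\Big)=\sum_{k\ge1}\frac{{\rm Tr}\{(E^\top E)^k\}}{k\lambda^{k-1}} \tag{3}$$
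and $Y_\lambda(E)=\lambda X^\top[(I-E^\top E/\lambda)^{-1}-I]X$. Equivalently,
$$v^\top Y_\lambda(E)v=\max_\zeta\big\{\|E\zeta\|^2-\lambda\|\zeta-Xv\|^2\big\},\qquad v\in\mathbb R^N. \tag{4}$$

We assume $\theta>\theta_0$ throughout. By strong duality ([3, Lemma 1] and [1, Theorem 2] for $\epsilon>0$, and [12] for $\epsilon=0$), the worst-case MSE of $E$ equals
$$\inf_{\lambda>\|E\|_2^2}\ \lambda(\theta-\theta_0)+\delta\,\mathcal I_\lambda(E)+{\rm Tr}\{Y_\lambda(E)\}. \tag{5}$$
This is the objective of [1] with its terms regrouped. Hence
$$J^\star=\inf_{\lambda>\underline\lambda_T}\{\lambda(\theta-\theta_0)+f_T(\lambda)\},\qquad f_T(\lambda)=\inf_{E\in\mathcal E,\ \|E\|_2^2<\lambda}\big\{\delta\,\mathcal I_\lambda(E)+{\rm Tr}\{Y_\lambda(E)\}\big\}.$$
By (3) and (4), the quantities $\mathcal I_\lambda$, $Y_\lambda$ and $f_T$ are nonincreasing in $\lambda$, and
$$\mathcal I_\lambda(E)\ge\|E\|_F^2,\qquad {\rm Tr}\{Y_\lambda(E)\}\ge\|EX\|_F^2. \tag{6}$$
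For $\epsilon>0$, the objective in (5) has compact sublevel sets in $(E,\lambda)$, so an optimal pair $(E^\star,\lambda^\star)$ exists.

We need one classical tool. Its first part is a form of Arveson's distance formula [13], and its second part is the maximum-entropy principle [14]–[16]. Let $\mathcal V_t=\{\zeta:H_s\zeta=0\text{ for all }s<t\}$.

**Lemma 1.** *Let $S_t$, $H_t$ be arbitrary matrices, let $\mathcal E$ be given by (2), and let $M\succ0$, $\lambda>0$. Put $\varphi_t(\zeta)=\zeta^\top M\zeta-\lambda^{-1}\sum_{s<t}\|S_s\zeta\|^2$. Some $E\in\mathcal E$ satisfies $E^\top E\prec\lambda M$ if and only if $\varphi_{t+1}$ is positive definite on $\mathcal V_t$ for $0\le t\le T$. In that case, over all such $E$,*
$$\max\ \det(M-E^\top E/\lambda)=\det M\prod_{t=0}^T\frac{\det(\varphi_{t+1}|_{\mathcal V_t})}{\det(\varphi_t|_{\mathcal V_t})},$$
*and the maximizer is unique.*

For $M=I$ and $\lambda>\underline\lambda_T$, denote the maximizer by $E^\lambda$. It minimizes $\mathcal I_\lambda$, and it is the response of the *central* $\mathcal H_\infty$ observer at level $\sqrt\lambda$. For a given $\Sigma$, it does not involve the samples. We write $E^\infty$ for the Kalman response, which minimizes $\|E\|_F$.

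## III. Main Results

### A. Elimination of the Observer

For $\lambda>\underline\lambda_T$ and $0\le t\le T$, define a symmetric $N\times N$ matrix $\Gamma_t$ by
$$v^\top\Gamma_tv=\max_{\zeta\in\mathcal V_t}\Big\{\sum_{s<t}\|S_s\zeta\|^2-\lambda\|\zeta-Xv\|^2\Big\}. \tag{7}$$
Define $\Gamma_t^+$ in the same way, with the sum over $s\le t$. These matrices give the payoff from moving a combination of samples to a disturbance that produces no output before time $t$. Put
$$\Lambda_\lambda=\min\{{\rm Tr}\{Z\}:Z\succeq\Gamma_t^+\text{ for all }t\},\qquad \chi_\lambda=\sum_{t=0}^T{\rm Tr}\{\Gamma_t^+-\Gamma_t\}.$$

**Theorem 1.** *Let $\lambda>\underline\lambda_T$. Then $\inf_E{\rm Tr}\{Y_\lambda(E)\}=\Lambda_\lambda$, so $f_T(\lambda)=\Lambda_\lambda$ if $\epsilon=0$. If $\epsilon>0$ and $\mu=\lambda\delta$, then*
$$f_T(\lambda)=\delta\,\mathcal I_\lambda(E^\lambda)+\min_{Z}\Big\{{\rm Tr}\{Z\}-N\mu-\mu\log\det\frac Z\mu+\mu\sum_{t=0}^T\log\frac{\det(Z-\Gamma_t)}{\det(Z-\Gamma_t^+)}\Big\}, \tag{8}$$
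*where $Z\succ\Gamma_t^+$ for all $t$. The minimization is convex.*

The number of variables in (8) does not depend on $T$, whereas the program in [1] has on the order of $T^2$ variables. The formula also shows that the two terms of $f_T$ can be nearly minimized by the same observer.

**Theorem 2.** *For all data, all $\epsilon\geq0$ and all $\lambda>\underline\lambda_T$,*
$$0\le f_T(\lambda)-\delta\,\mathcal I_\lambda(E^\lambda)-\Lambda_\lambda\le2\sqrt{\lambda\delta N\chi_\lambda}. \tag{9}$$
*If $\epsilon>0$ and $\lambda\ge\lambda^\star$, put $r_\lambda=2\sqrt{\lambda\delta N\chi_\lambda}+(\lambda-\lambda^\star)(\theta-\theta_0)$. Then*
$$\delta\,\|E^\star-E^\lambda\|_F^2\le r_\lambda,\qquad \|E^\star X\|_F^2\le\Lambda_\lambda+r_\lambda. \tag{10}$$

In the setting below, $\chi_\lambda$ and $\|E^\lambda\|_F^2$ are of order $T$. The error term in (9) is then of order $\sqrt{NT}$.

### B. The Long-Horizon Limit

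**Assumption 1.** The plant is time-invariant, $(A,C)$ is detectable, and $\begin{bmatrix}B\\D\end{bmatrix}$ has full row rank. Moreover, $\Sigma={\rm diag}\{\Sigma_x,\Sigma_w,\dots,\Sigma_w\}$, and $\epsilon$, $\Sigma_x$, $\Sigma_w$ are fixed.

**Assumption 2.** The samples are independent copies of $\xi$, and $\mathbb E\|x(0)\|^2<\infty$. The process $w$ is zero-mean, stationary and ergodic, with a bounded spectral density $\Psi(\omega)\succ0$.

The plant may be unstable, and no moment beyond the second is required. Put $Q=(I+\delta\Sigma_w^{-1})^{-1}$, $\tilde B=BQ^{1/2}$ and $\tilde D=DQ^{1/2}$. Starting from $P_0=(I+\delta\Sigma_x^{-1})^{-1}$, consider the $\mathcal H_\infty$ Riccati recursion
$$\begin{aligned}
&G_t=(I-P_t/\lambda)^{-1},\qquad R_t=CG_tP_tC^\top+\tilde D\tilde D^\top,\\
&L_t=(AG_tP_tC^\top+\tilde B\tilde D^\top)R_t^{-1},\\
&P_{t+1}=(A-L_tC)G_tP_t(A-L_tC)^\top+(\tilde B-L_t\tilde D)(\tilde B-L_t\tilde D)^\top.
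\end{aligned} \tag{11}$$
The next lemma is essentially classical [16]. We prove it because we also need a stability estimate from the proof.

**Lemma 2.** *Under Assumption 1, $\underline\lambda_T$ increases to a finite limit $\underline\lambda$. For $\lambda\in(\underline\lambda,\infty]$, $E^\lambda$ is the response of*
$$\hat x(t+1)=A\hat x(t)+L_t[y(t)-C\hat x(t)].$$
*The pair $(P_t,L_t)$ converges to a limit $(P(\lambda),L(\lambda))$ that is analytic in $1/\lambda$, and $A-L(\lambda)C$ is Schur stable. The function*
$$h(\lambda)=-\lambda\log\det(I-P(\lambda)/\lambda)=\lim_{T\to\infty}\mathcal I_\lambda(E^\lambda)/T$$
*is strictly decreasing and strictly convex on $(\underline\lambda,\infty)$.*

To describe the effect of the data, let
$$\mathsf S=(zI-A)^{-1}\tilde B,\quad \mathsf H=C\mathsf S+\tilde D,\quad \Pi=\mathsf H^*(\mathsf H\mathsf H^*)^{-1}\mathsf H,\quad \mathsf O=\mathsf S(I-\Pi).$$
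Thus $\mathsf O$ is the error transfer function of the noncausal smoother. Define
$$g(\lambda)=\Big\langle{\rm Tr}\Big\{\big[\mathsf O^*(I-\mathsf O\mathsf O^*/\lambda)^{-1}\mathsf O-\lambda\Pi\big]\,Q^{1/2}\Psi Q^{1/2}\Big\}\Big\rangle. \tag{12}$$

**Lemma 3.** *Under Assumptions 1 and 2, $\mathsf O\mathsf O^*\preceq\underline\lambda I$ almost everywhere. On $(\underline\lambda,\infty)$, $g$ is analytic, convex and strictly decreasing to $-\infty$. If $N=o(T)$ and $\lambda>\underline\lambda$, then $\chi_\lambda=O_P(T)$ and $\Lambda_\lambda/T\to g(\lambda)_+$.*

The positive part appears because $\Gamma_t^+$ is a matrix random walk with drift $g(\lambda)I/N$, and $\Lambda_\lambda$ plays the role of its maximum.

For a constant gain $L$ with $A-LC$ stable, let $E[L]\in\mathcal E$ be the response of the corresponding Luenberger observer. Its steady-state MSE is
$$m(L)=\big\langle{\rm Tr}\{\mathsf E_L\Psi\mathsf E_L^*\}\big\rangle,\qquad \mathsf E_L=(zI-A+LC)^{-1}(B-LD).$$
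We write ${\rm MSE}(E)$ for the expectation of $\|\bar e\|^2$ over a fresh copy of $\xi$.

**Theorem 3.** *Let Assumptions 1 and 2 hold. Let $T\to\infty$ with $1\le N=o(T)$ and $(\theta-\theta_0)/T\to\rho\in(0,\infty)$. Then, for every $\epsilon\ge0$,*
$$\frac{J^\star}T\ \to\ j(\rho)=\inf_{\lambda>\underline\lambda}\Big\{\rho\lambda+\frac\epsilon2h(\lambda)+g(\lambda)_+\Big\}. \tag{13}$$
*Let $\epsilon>0$, and extend the objective in (13) to $\underline\lambda$ by its right limit. It has a unique minimizer $\bar\lambda\in[\underline\lambda,\infty)$. The gain $\bar L=\lim_{\lambda\downarrow\bar\lambda}L(\lambda)$ exists, $A-\bar LC$ is Schur stable, and*
$$\lambda^\star\to\bar\lambda,\qquad \frac1T\big\|E^\star-E[\bar L]\big\|_F^2\to0,\qquad \frac1T{\rm MSE}(E^\star)\to m(\bar L). \tag{14}$$

The limit is the same for one sample as for $T/\log T$ samples. The disturbance law affects the limiting observer only through the number $\bar\lambda$.

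**Remark 1.** By the ergodic theorem, $\theta_0/T$ converges to $\delta\log\det(I+\Sigma_w/\delta)+{\rm Tr}\{(I-Q)\langle\Psi\rangle\}$. Theorem 3 therefore covers every deterministic radius $\theta=\vartheta T$ with $\vartheta$ above this feasibility threshold.

### C. Gain Locking

Let $\lambda_{\rm c}=\inf\{\lambda>\underline\lambda:g(\lambda)\le0\}$. For $\epsilon>0$, put $\rho_1=-\delta h'(\lambda_{\rm c}+)\in(0,\infty]$. Put $\rho_2=\rho_1-g'(\lambda_{\rm c})$ if $\lambda_{\rm c}>\underline\lambda$, and $\rho_2=\infty$ otherwise. When $\lambda_{\rm c}>\underline\lambda$, we have $0<\rho_1<\rho_2<\infty$.

**Corollary 1.** *In Theorem 3, let $\epsilon>0$.*

- ***Case 1:** $\rho<\rho_1$. Then $\bar\lambda>\lambda_{\rm c}$ solves $\rho=-\delta h'(\lambda)$, an equation that does not involve $\Psi$.*
- ***Case 2:** $\rho_1\le\rho\le\rho_2$. Then $\bar\lambda=\lambda_{\rm c}$. The limiting gain and out-of-sample MSE do not depend on $\rho$, while $j(\rho)=\rho\lambda_{\rm c}+\delta h(\lambda_{\rm c}+)$.*
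- ***Case 3:** $\rho>\rho_2$. Then $\bar\lambda<\lambda_{\rm c}$.*

*In Cases 1 and 2, $\|E^\star X\|_F^2/T\to0$.*

The quantity $\|E^\star X\|_F^2$ is the average error on the shrunken samples $\Omega^{-1}\hat\xi_i$. In Cases 1 and 2, the memory of (1) thus serves to fit these samples with vanishing error per step. By (14), it gives no gain per step on fresh data.

**Remark 2.** With $X=0$, (5) is the dual problem for a KL ball of radius $(\theta-\theta_0)/\epsilon$ around $\mathcal N(0,\delta\Omega^{-1})$. Case 1 is therefore a KL-robust design. Its solution is a risk-sensitive filter (cf. [17]) and is in general not the $\mathcal H_2$ design, contrary to the statement on the KL limit in [1, Sec. III-C]. For example, when $a,c>0$, the gain in (15) below exceeds the Kalman gain at every finite level.

### D. Comparison With Wasserstein DRSE

Suppose that $\mathbb E[\xi\xi^\top]=\sigma^2I$, and let $L_{\rm K}$ be the steady-state Kalman gain for this covariance. Let $\lambda_{\rm W}$ be the value of $\lambda_{\rm c}$ at $\epsilon=0$. With $s_k(\omega)$ the singular values of $\mathsf E_{L_{\rm K}}$, put
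$$\Delta_{\rm W}=\sigma^2\Big\langle\sum_k\big(s_k-\sqrt{\lambda_{\rm W}}\big)_+^2\Big\rangle.$$
This number is positive exactly when the squared $\mathcal H_\infty$ norm of $\mathsf E_{L_{\rm K}}$ exceeds $\lambda_{\rm W}$.

**Corollary 2.** *Let Assumptions 1 and 2 hold, with $\mathbb E[\xi\xi^\top]=\sigma^2I$ and $N=o(T)$.*

*(i) For each $\eta>0$, the following holds with probability tending to one. For every radius $\theta>0$, every optimal Wasserstein response $E$ with a valid certificate satisfies*
$$\|E\|_2^2\le\lambda_{\rm W}+\eta,\qquad {\rm MSE}(E)/T\ge m(L_{\rm K})+\Delta_{\rm W}-\eta.$$

*(ii) If $\Sigma=\varsigma I$ and $\delta\varsigma/(\delta+\varsigma)\ge\sigma^2$, then the Sinkhorn certificate is always valid, and $m(\bar L)\to m(L_{\rm K})$ as $\rho\downarrow0$.*

This proves a small-sample advantage of the kind observed numerically in [1]. In this regime, the advantage comes from the reference covariance.

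## IV. Analytical Case Study

Consider $x(t+1)=ax(t)+w_1(t)$ and $y(t)=cx(t)+w_2(t)$ with $\Sigma=\varsigma I$. Put $q=\varsigma/(\varsigma+\delta)$, $\lambda=q\ell$ and $P_t=qp_t$. Then (11) becomes
$$p_{t+1}=1+\frac{a^2}{p_t^{-1}-\ell^{-1}+c^2},\qquad L_t=\frac{ac}{p_t^{-1}-\ell^{-1}+c^2},\qquad p_0=1. \tag{15}$$
Also $\mathsf O\mathsf O^*=q/(|z-a|^2+c^2)$. For $\Psi=\sigma^2I$, the integral (12) evaluates to
$$g(\lambda)=q\sigma^2\lambda\Big(\big[((1+a^2+c^2)\ell-1)^2-4a^2\ell^2\big]^{-1/2}-1\Big).$$

*A locked gain:* Let $a=c=1/2$ and $\mathbb E[\xi\xi^\top]=\sigma^2I$. At $\ell=2$, the recursion is $p_{t+1}=4/(4-p_t)$, so $p_t<2$ for all $t$. The criterion in Appendix D gives $\underline\lambda\le2q$, and equality follows from $\max_\omega\mathsf O\mathsf O^*=2q$.

The zero of $g$ is at $\ell=12/5$. There, $p=3/2$, $L=1/2$ and ${\rm d}p/{\rm d}\ell=-5/16$. Hence
$$\rho_1=\frac\epsilon2\Big(\frac52-\log\frac83\Big),\qquad \rho_2=\rho_1+\frac{18}5q\sigma^2.$$
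For every $\epsilon>0$ and every $\rho\in[\rho_1,\rho_2]$,
$$\bar L=\frac12,\qquad m(\bar L)=\frac43\sigma^2,\qquad j(\rho)=\frac{12q}5\Big(\rho+\frac\epsilon2\log\frac83\Big).$$
As $\epsilon\to0$, the endpoints of this interval tend to $0$ and $3.6\sigma^2$, while the total noise power is $2\sigma^2$. Changing the radius within this wide range changes only the certificate.

The Kalman gain is $\sqrt5-2$, with MSE $(\sqrt5-1)\sigma^2$. Its squared $\mathcal H_\infty$ norm is $5-\sqrt5>12/5$, so $\Delta_{\rm W}>0$.

*Colored disturbances:* Let $a=0$ and $c=1$. Let $w_1$ be a Gaussian AR(1) process with unit variance and lag-one correlation $\varrho$, and let $w_2$ be independent white Gaussian noise of variance $\nu>0$. By (15), $\bar L=0$ for all $\epsilon,\rho>0$. The out-of-sample MSE per step therefore tends to $1$, as if the sensor were absent. The predictor $\hat x(t+1)=\varrho\,y(t)/(1+\nu)$ belongs to the class (1) and attains $1-\varrho^2/(1+\nu)$, which can be arbitrarily small.

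## V. Conclusion

With $o(T)$ sample trajectories and a white reference measure, Sinkhorn DRSE is asymptotically a constant-gain central $\mathcal H_\infty$ observer. One scalar convex problem gives its level, its certificate and its true error, and explains why the radius can have no effect on the gain. Theorems 1 and 2 hold for time-varying plants, arbitrary data and every $\Sigma\succ0$. The limit theorem does not cover $N$ proportional to $T$, which is the regime closest to the simulations in [1]. That case remains open.

## Appendix

### A. Proof of Lemma 1

Put $M_t=M-\lambda^{-1}\sum_{s<t}E_s^\top E_s$. On $\mathcal V_t$, we have $E_s=S_s$ for $s\le t$. Thus $M_t$ and $M_{t+1}$ restrict to $\varphi_t$ and $\varphi_{t+1}$ on $\mathcal V_t$, for every $E\in\mathcal E$. This proves necessity.

Suppose that $M_t\succ0$, and let $\zeta\sim\mathcal N(0,M_t^{-1})$. The covariance $\Theta_t$ of $\zeta$ given $(H_s\zeta)_{s<t}$ is the inverse of $\varphi_t|_{\mathcal V_t}$, extended by zero on $\mathcal V_t^\perp$. Put $P_t=S_t\Theta_tS_t^\top$, which does not depend on $E$. Then $\varphi_{t+1}$ is positive definite on $\mathcal V_t$ if and only if $P_t\prec\lambda I$. Moreover, the $t$th factor in the lemma equals $\det(I-P_t/\lambda)$.

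The error covariance satisfies $E_tM_t^{-1}E_t^\top\succeq P_t$, with equality if and only if $(S_t-E_t)\zeta$ is the conditional mean of $S_t\zeta$. Also, $M_{t+1}\succ0$ if and only if $E_tM_t^{-1}E_t^\top\prec\lambda I$, and
$$\det M_{t+1}=\det M_t\,\det(I-E_tM_t^{-1}E_t^\top/\lambda).$$
Choosing the conditional mean at each step proves sufficiency and attains the stated value. Any other feasible choice strictly decreases one factor and increases none. ∎

### B. Proof of Theorem 1

Fix $Z\succ0$. Apply Lemma 1 in the variables $(v,\zeta)$, with rows $[0\ \ S_t]$ and $[0\ \ H_t]$, and with $M$ given by the form
$$\lambda^{-1}v^\top Zv+\|\zeta-Xv\|^2.$$
Here $\det M=\det(Z/\lambda)$. We take Schur complements by minimizing over $\zeta$.

By (4), the form $M-\lambda^{-1}[0\ \ E]^\top[0\ \ E]$ is positive definite if and only if $\|E\|_2^2<\lambda$ and $Z\succ Y_\lambda(E)$. Its determinant is then $\det(I-E^\top E/\lambda)\det((Z-Y_\lambda(E))/\lambda)$.

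On $\mathbb R^N\times\mathcal V_t$, the $\zeta$-blocks of $\varphi_t$ and $\varphi_{t+1}$ are those of the case $M=I$. They are positive definite because $\lambda>\underline\lambda_T$. By (7), their Schur complements are $(Z-\Gamma_t)/\lambda$ and $(Z-\Gamma_t^+)/\lambda$.

Lemma 1 now shows that $Z\succ Y_\lambda(E)$ for some admissible $E$ if and only if $Z\succ\Gamma_t^+$ for all $t$. Either condition implies $Z\succ0$, since $Y_\lambda(E)\succeq0$ and $\Gamma_0^+\succeq0$. Taking the infimum of ${\rm Tr}\{Z\}$ proves the first claim. Lemma 1 also gives
$$\max_E\ e^{-\mathcal I_\lambda(E)/\lambda}\det(Z-Y_\lambda(E))=e^{-\mathcal I_\lambda(E^\lambda)/\lambda}\det Z\prod_{t=0}^T\frac{\det(Z-\Gamma_t^+)}{\det(Z-\Gamma_t)}. \tag{16}$$
For every symmetric $Y$,
$${\rm Tr}\{Y\}=\min_{Z\succ Y}\Big\{{\rm Tr}\{Z\}-N\mu-\mu\log\det\frac{Z-Y}\mu\Big\},$$
with minimizer $Z=Y+\mu I$. Insert this identity in $f_T$ and minimize over $E$ first, using (16). This gives (8).

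The objective is jointly convex in $(E,Z)$, because $\mathcal I_\lambda$ is convex and $Y_\lambda$ is matrix convex by (4). Minimization over $E$ preserves convexity. ∎

### C. Proof of Theorem 2

The lower bound in (9) follows by minimizing the two terms of $f_T$ separately. For $\epsilon=0$, it is an equality.

For $\epsilon>0$, let $Z_0\succeq0$ attain $\Lambda_\lambda$, and take $Z=Z_0+\tau I$ in (8) with $\tau=\mu+\sqrt{\mu\chi_\lambda/N}$. Then $\log\det(Z/\mu)\ge0$. Since $Z-\Gamma_t^+\succeq\tau I$ and $\Gamma_t^+\succeq\Gamma_t$,
$$\log\frac{\det(Z-\Gamma_t)}{\det(Z-\Gamma_t^+)}\le{\rm Tr}\{(Z-\Gamma_t^+)^{-1}(\Gamma_t^+-\Gamma_t)\}\le\frac{{\rm Tr}\{\Gamma_t^+-\Gamma_t\}}\tau.$$
The minimum in (8) is therefore at most $\Lambda_\lambda+N(\tau-\mu)+\mu\chi_\lambda/\tau\le\Lambda_\lambda+2\sqrt{\mu N\chi_\lambda}$. This proves (9).

Let $\lambda\ge\lambda^\star$. Monotonicity in $\lambda$ and optimality give
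$$\delta\,\mathcal I_\lambda(E^\star)+{\rm Tr}\{Y_\lambda(E^\star)\}\le J^\star-\lambda^\star(\theta-\theta_0)\le f_T(\lambda)+(\lambda-\lambda^\star)(\theta-\theta_0).$$
Together with (9), this yields
$$\delta\big[\mathcal I_\lambda(E^\star)-\mathcal I_\lambda(E^\lambda)\big]+\big[{\rm Tr}\{Y_\lambda(E^\star)\}-\Lambda_\lambda\big]\le r_\lambda,$$
and both brackets are nonnegative. By (3), $\mathcal I_\lambda(E)-\|E\|_F^2$ is convex. Since $E^\lambda$ minimizes $\mathcal I_\lambda$ on $\mathcal E$,
$$\mathcal I_\lambda(E)-\mathcal I_\lambda(E^\lambda)\ge\|E-E^\lambda\|_F^2 \tag{17}$$
for every admissible $E$. Now (10) follows from (17) and (6). ∎

### D. Proof of Lemma 2

Restricting an observer to a shorter horizon gives a submatrix of its response, so $\underline\lambda_T$ is nondecreasing. A stabilizing constant gain bounds it uniformly in $T$.

*Recursions.* Use the notation of Appendix A with $M=I$. Let $\Theta_t^+$ be the inverse of $\varphi_{t+1}|_{\mathcal V_t}$, extended by zero, and put $U_t=S_t\Theta_t$ and $V_t=H_t\Theta_t^+$. The Woodbury identity and Gaussian conditioning give
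$$\Theta_t^+=\Theta_t+\lambda^{-1}U_t^\top G_tU_t,\qquad \Theta_{t+1}=\Theta_t^+-V_t^\top(H_t\Theta_t^+H_t^\top)^{-1}V_t. \tag{18}$$
Let $W_t$ select the block of $\zeta$ corresponding to $w(t)$, so that $S_{t+1}=AS_t+\tilde BW_t$ and $H_t=CS_t+\tilde DW_t$. This block enters neither the constraints defining $\mathcal V_t$ nor $S_0,\dots,S_t$. Hence $W_t\Theta_t=W_t\Theta_t^+=W_t$ and $S_tW_t^\top=U_tW_t^\top=0$. Also $S_t\Theta_t^+=G_tU_t$. Substitution gives $H_t\Theta_t^+H_t^\top=R_t$, the recursion (11), and
$$U_{t+1}=F_tU_t+(\tilde B-L_t\tilde D)W_t,\qquad V_t=CG_tU_t+\tilde DW_t,\qquad F_t=(A-L_tC)G_t. \tag{19}$$
These formulas hold as long as $P_t\prec\lambda I$. By Lemma 1, that condition holds for all $t\le T$ if and only if $\lambda>\underline\lambda_T$.

For the central observer, $e(t)$, $(y(s))_{s<t}$ and $W_t\zeta$ are independent under $\mathcal N(0,M_t^{-1})$. Passing to $M_{t+1}$ multiplies the density by a function of $e(t)$. This preserves independence and changes the covariance of $e(t)$ to $G_tP_t$. The usual Kalman update then gives the stated observer.

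*Stability.* Let $\lambda>\underline\lambda$ and $\kappa=(1-\underline\lambda/\lambda)^{-1}$. On $\mathcal V_t$, we have $\sum_{s\le t}\|S_s\zeta\|^2\le\underline\lambda\|\zeta\|^2$. So $\varphi_t(\zeta)$ dominates both $\|\zeta\|^2/\kappa$ and $\|S_t\zeta\|^2/\underline\lambda$ there. It follows that $\Theta_t\preceq\kappa I$ and $P_t\preceq\underline\lambda I$, and that $G_t$, $R_t^{-1}$, $L_t$ and $F_t$ are bounded.

By the rank assumption, there is $c_0>0$ such that $(\tilde B-L\tilde D)(\tilde B-L\tilde D)^\top\succeq c_0I$ for all $L$. The matrices $\Xi_t=U_tU_t^\top=S_t\Theta_t^2S_t^\top$ therefore satisfy
$$F_t\Xi_tF_t^\top+c_0I\preceq\Xi_{t+1}\preceq\kappa\underline\lambda I.$$
Thus $F_t\Xi_tF_t^\top\preceq(1-c_0/(\kappa\underline\lambda))\,\Xi_{t+1}$. Iterating, and using $\Xi_s\succeq c_0I$ for $s\ge1$, we obtain constants $c_1$ and $r<1$ with
$$\|F_{t-1}\cdots F_s\|_2\le c_1r^{t-s},\qquad 0\le s<t. \tag{20}$$

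*Convergence.* The gain $L_t$ minimizes the last expression in (11) in the semidefinite order. The map $P_t\mapsto P_{t+1}$ is therefore monotone, nonincreasing in $\lambda$, and has derivative $\Delta\mapsto F_t\Delta F_t^\top$.

Replace $P_0$ by $\tau P_0$ with $0\le\tau\le1$. Each response is multiplied on the right by a contraction, so the above bounds hold uniformly in $\tau$. By (20), $\partial P_t/\partial\tau=O(r^{2t})$. For $\tau=0$, the sequence $P_t$ is nondecreasing and bounded. Hence it converges, and the sequence for $\tau=1$ has the same limit $P=P(\lambda)$.

By (20), $F=\lim F_t$ is Schur stable. With $L=L(\lambda)$, (11) gives
$$P\succeq(A-LC)P(A-LC)^\top+c_0I, \tag{21}$$
so $A-LC$ is Schur stable as well.

*Dependence on $\lambda$.* The derivative of the Riccati map at $P(\lambda)$ has spectral radius below one. The implicit function theorem gives a branch of fixed points, analytic in $1/\lambda$, which attract a common neighborhood of $P(\lambda)$. For one large $t$ and all nearby parameters, $P_t$ lies in this neighborhood. So the branch coincides with $P(\cdot)$.

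By Appendix A, $\mathcal I_\lambda(E^\lambda)=-\lambda\sum_t\log\det(I-P_t/\lambda)$, which gives the formula for $h$. Each term of (3) is jointly convex in $(E,\lambda)$, since it equals $u^k/(k\lambda^{k-1})$ with $u$ a squared Schatten norm of $E$. Partial minimization and passage to the limit show that $h$ is convex. Since $P(\lambda)\succeq c_0I$ is nonincreasing, $h$ is positive and strictly decreasing, and so it is not affine. A convex analytic function that is not affine is strictly convex. ∎

### E. Proof of Lemma 3

*A matrix law of large numbers.* Put
$$a_i(t)=G_t^{1/2}U_t\Omega^{-1/2}\hat\xi_i,\qquad b_i(t)=\sqrt\lambda\,R_t^{-1/2}V_t\Omega^{-1/2}\hat\xi_i.$$
Let $\mathcal A_t$ and $\mathcal B_t$ have $(i,k)$ entries $\frac1N\sum_{s\le t}a_i(s)^\top a_k(s)$ and $\frac1N\sum_{s<t}b_i(s)^\top b_k(s)$. Both are nondecreasing in $t$. By (7), $\Gamma_t=\lambda X^\top(\Theta_t-I)X$, and likewise for $\Gamma_t^+$. Hence (18) gives
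$$\Gamma_t^+=\mathcal A_t-\mathcal B_t,\qquad \chi_\lambda={\rm Tr}\{\mathcal A_T\}.$$

By (19) and (20), $a_i$ and $b_i$ are outputs of a uniformly exponentially stable system with convergent coefficients, driven by $Q^{1/2}\hat w_i$. They approach the stationary outputs of the limiting system in mean square. Let $\alpha$ and $\beta$ be the mean squared norms of these stationary outputs. The $L^1$ ergodic theorem gives
$$\mathbb E\Big|\sum_{s\le t}\|a_i(s)\|^2-\alpha t\Big|=o(t).$$
This controls the diagonal part of $\mathcal A_t-\alpha tI/N$ in trace norm.

Assumption 2 bounds $\|\mathbb E[\xi\xi^\top]\|_2$ uniformly in $T$. By stability, the second-moment matrix of the stacked vector $(a_i(s))_{s\le t}$ is uniformly bounded too. For $i\ne k$, independence then gives $\mathbb E(\sum_{s\le t}a_i(s)^\top a_k(s))^2=O(T)$. The off-diagonal part of $\mathcal A_t$ thus has expected Frobenius norm $O(\sqrt T)$, and expected trace norm $O(\sqrt{NT})$. The same reasoning applies to $\mathcal B_t$. Since $N=o(T)$,
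$$\max_{t\le T}\ \mathbb E\Big[\big\|\mathcal A_t-\tfrac{\alpha t}NI\big\|_*+\big\|\mathcal B_t-\tfrac{\beta t}NI\big\|_*\Big]=o(T). \tag{22}$$
In particular, $\chi_\lambda=O_P(T)$, and $\Lambda_\lambda\ge({\rm Tr}\{\Gamma_T^+\})_+=T(\alpha-\beta)_++o_P(T)$.

For the upper bound, fix an integer $n$ and let $t_k=\lfloor kT/n\rfloor$. With $|\cdot|$ the matrix absolute value, put
$$Z=\frac{T(\alpha-\beta)_++\alpha(T/n+1)}NI+\sum_{k=0}^n\Big(\big|\mathcal A_{t_k}-\tfrac{\alpha t_k}NI\big|+\big|\mathcal B_{t_k}-\tfrac{\beta t_k}NI\big|\Big).$$
For $t_k\le t\le t_{k+1}$, we have $\Gamma_t^+\preceq\mathcal A_{t_{k+1}}-\mathcal B_{t_k}\preceq Z$. By (22), $\Lambda_\lambda/T\le(\alpha-\beta)_++\alpha/n+o_P(1)$. Since $n$ is arbitrary, $\Lambda_\lambda/T\to(\alpha-\beta)_+$.

*Identification of the drift.* We use the standard indefinite spectral factorization [16]. Write $P,G,R,L,F$ for the limits in (11) and (19). Let $\mathsf U=(zI-F)^{-1}(\tilde B-L\tilde D)$ and $\mathsf V=CG\mathsf U+\tilde D$. Then
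$$\alpha-\beta=\big\langle{\rm Tr}\{(\mathsf U^*G\mathsf U-\lambda\mathsf V^*R^{-1}\mathsf V)\,Q^{1/2}\Psi Q^{1/2}\}\big\rangle. \tag{23}$$
Put $R_e={\rm diag}\{P-\lambda I,R\}$, $J_0={\rm diag}\{-\lambda I,0\}$, $K_0=[A(I-G)\ \ L]$, and
$$\mathsf T=\begin{bmatrix}\mathsf S\\ \mathsf H\end{bmatrix},\quad \check C=\begin{bmatrix}I\\C\end{bmatrix},\quad \check D=\begin{bmatrix}0\\ \tilde D\end{bmatrix},\quad N_0=\begin{bmatrix}I&0\\C(I-G)&I\end{bmatrix}.$$
Let $\mathsf W=N_0+\check C(zI-A)^{-1}K_0$. From $z\mathsf U=AG\mathsf U+\tilde B-L\mathsf V$, we get $\mathsf T=\mathsf W\begin{bmatrix}\mathsf U\\ \mathsf V\end{bmatrix}$. Using $(I-G)(P-\lambda I)=P$ and (11), we obtain
$$\begin{aligned}
N_0R_eN_0^\top&=J_0+\check CP\check C^\top+\check D\check D^\top,\\
K_0R_eN_0^\top&=AP\check C^\top+\tilde B\check D^\top,\\
K_0R_eK_0^\top&=APA^\top-P+\tilde B\tilde B^\top.
\end{aligned}$$
On $|z|=1$, the terms containing $P$ cancel in $\mathsf WR_e\mathsf W^*$, because $I+(zI-A)^{-1}A=z(zI-A)^{-1}$. Hence $\mathsf WR_e\mathsf W^*=J_0+\mathsf T\mathsf T^*$.

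Outside a finite set of frequencies, $\mathsf W$ is invertible and $\mathsf H\mathsf H^*\succ0$. The Schur complement of $\mathsf H\mathsf H^*$ in $J_0+\mathsf T\mathsf T^*$ is $\mathsf O\mathsf O^*-\lambda I$. It is negative definite by comparison with the inertia of $R_e$. Letting $\lambda\downarrow\underline\lambda$ gives $\mathsf O\mathsf O^*\preceq\underline\lambda I$.

Now compute $-\lambda\mathsf T^*(J_0+\mathsf T\mathsf T^*)^{-1}\mathsf T$ in two ways, by the factorization and by block inversion. This gives
$$\mathsf U^*G\mathsf U-\lambda\mathsf V^*R^{-1}\mathsf V=\mathsf O^*(I-\mathsf O\mathsf O^*/\lambda)^{-1}\mathsf O-\lambda\Pi.$$
By (23), $\alpha-\beta=g(\lambda)$.

Finally, expanding (12) gives $g(\lambda)=-d_0\lambda+\sum_{k\ge1}d_k\lambda^{1-k}$ with $d_0>0$ and $d_k\ge0$. The stated properties of $g$ follow. ∎

### F. Proof of Theorem 3

*The value.* Let $u$ be the objective in (13). Put $\rho_T=(\theta-\theta_0)/T$ and $u_T(\lambda)=\rho_T\lambda+f_T(\lambda)/T$. By (9) and Lemmas 2 and 3, $u_T(\lambda)\to u(\lambda)$ for each $\lambda>\underline\lambda$. Thus $J^\star/T\le j(\rho)+o_P(1)$.

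Fix $\eta>0$ and the grid $\lambda_k=\underline\lambda+k\eta$, $1\le k\le n$, where $\rho\lambda_n>j(\rho)+1$. For large $T$, we have $\underline\lambda_T>\underline\lambda-\eta$. Each $\lambda\in(\underline\lambda_T,\lambda_n]$ then has a grid point $\lambda_k\in[\lambda,\lambda+2\eta]$. Since $f_T$ is nonincreasing,
$$u_T(\lambda)\ge u_T(\lambda_k)-2\eta\rho_T\ge u(\lambda_k)-2\eta\rho-o_P(1), \tag{24}$$
uniformly in $\lambda$. For $\lambda>\lambda_n$, we have $u_T(\lambda)\ge\rho_T\lambda_n$. As $\eta$ is arbitrary, (13) follows.

*The multiplier.* Let $\epsilon>0$. The function $u$ is strictly convex and tends to infinity as $\lambda\to\infty$, so $\bar\lambda$ exists and is unique. By (24), with probability tending to one, $\lambda^\star$ lies within $2\eta$ of the set $\{u\le j(\rho)+3\eta\rho\}$. These sets shrink to $\bar\lambda$ as $\eta\downarrow0$. Hence $\lambda^\star\to\bar\lambda$.

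*The gain.* For $\underline\lambda<\lambda<\lambda'$, (17) and monotonicity give
$$\|E^\lambda-E^{\lambda'}\|_F^2\le\mathcal I_\lambda(E^\lambda)-\mathcal I_{\lambda'}(E^{\lambda'}).$$
The block of $E^\lambda$ mapping $W_t\zeta$ to $e(t+1)$ is $\tilde B-L_t\tilde D$. Keeping only these blocks, dividing by $T$ and passing to the limit, we get
$$\|(L(\lambda)-L(\lambda'))\tilde D\|_F^2\le h(\lambda)-h(\lambda').$$
Since $h(\bar\lambda+)<\infty$ and $\tilde D$ has full row rank, $\bar L$ exists. The matrix $P(\lambda)$ is monotone and bounded, so (21) passes to the limit. Thus $A-\bar LC$ is Schur stable.

*The response.* Fix $\lambda>\bar\lambda$. By (10) and Lemma 3,
$$\frac1T\|E^\star-E^\lambda\|_F^2\le\frac{(\lambda-\bar\lambda)\rho}\delta+o_P(1).$$
The block rows $\Delta_t$ of $E^\lambda-E[L(\lambda)]$ obey
$$\Delta_{t+1}=(A-L(\lambda)C)\Delta_t-(L_t-L(\lambda))(CE_t^\lambda+\tilde DW_t).$$
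The forcing term tends to zero, since the rows $E^\lambda_t$ are bounded. Therefore
$$\|E^\lambda-E[L(\lambda)]\|_F^2=o(T). \tag{25}$$
Finally, $\|E[L(\lambda)]-E[\bar L]\|_F^2/T$ converges to the squared $\mathcal H_2$ norm of $(\mathsf E_{L(\lambda)}-\mathsf E_{\bar L})Q^{1/2}$, which vanishes as $\lambda\downarrow\bar\lambda$. The triangle inequality proves the second limit in (14).

The third limit follows because ${\rm MSE}(E)=\|E\,\mathbb E[\zeta\zeta^\top]^{1/2}\|_F^2$, the matrix $\mathbb E[\zeta\zeta^\top]$ is uniformly bounded, and ${\rm MSE}(E[\bar L])/T\to m(\bar L)$. ∎

### G. Proof of Corollary 1

The right derivative of $u$ at $\lambda_{\rm c}$ is $\rho-\rho_1$. If $\lambda_{\rm c}>\underline\lambda$, the left derivative is $\rho-\rho_2$. The three cases follow by convexity.

In Cases 1 and 2, every $\lambda>\bar\lambda$ has $g(\lambda)<0$, so $\Lambda_\lambda=o_P(T)$. By (10), $\|E^\star X\|_F^2/T\le(\lambda-\bar\lambda)\rho+o_P(1)$. Let $\lambda\downarrow\bar\lambda$. ∎

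### H. Proof of Corollary 2

(i) Here $\Omega=I$ and ${\rm MSE}(E)=\sigma^2\|E\|_F^2$. Since $E^\infty$ is the element of least norm in the affine space $\mathcal E$,
$${\rm MSE}(E)=\sigma^2\|E^\infty\|_F^2+\sigma^2\|E-E^\infty\|_F^2,\qquad \sigma^2\|E^\infty\|_F^2/T\to m(L_{\rm K})>0. \tag{26}$$
Fix $\lambda>\lambda_{\rm W}$. By (5) and Theorem 1, an optimal $E$ satisfies
$$\theta\|E\|_2^2\le J^\star\le\lambda\theta+\Lambda_\lambda.$$
The term $\Lambda_\lambda=o_P(T)$ does not depend on $\theta$. A valid certificate and (26) force $\lambda\theta\ge T(m(L_{\rm K})-o_P(1))$. Hence $\|E\|_2^2\le\lambda+o_P(1)$, uniformly over all such $\theta$ and $E$.

By (25), whose proof also applies at $\lambda=\infty$, the matrix $E^\infty$ is within $o(\sqrt T)$ in Frobenius norm of a zero-padded block Toeplitz matrix with symbol $\mathsf E_{L_{\rm K}}$. Let $\sigma_i$ be the singular values of that Toeplitz matrix. Its squared Frobenius distance to the set $\{\|\cdot\|_2\le\gamma\}$ is $\sum_i(\sigma_i-\gamma)_+^2$.

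The block Avram–Parter theorem [18] states that $T^{-1}\sum_i\psi(\sigma_i)\to\langle\sum_k\psi(s_k)\rangle$ for a bounded symbol and continuous $\psi$. Apply it with $\psi(s)=(s-\gamma)_+^2$ and $\gamma^2>\lambda$, and insert the result in (26). Taking $\lambda$ and $\gamma^2$ close to $\lambda_{\rm W}$ proves (i).

(ii) Here $\Omega=I/q$ with $q=\varsigma/(\varsigma+\delta)$. By (5) and (6),
$$J^\star\ge\delta\|E^\star\|_F^2\ge(\sigma^2/q)\|E^\star\|_F^2={\rm MSE}(E^\star).$$
For small $\rho$, Case 1 applies. Since $h'<0$ everywhere, $\bar\lambda\to\infty$ as $\rho\downarrow0$. By Lemma 2, $\bar L\to L(\infty)$, which equals $L_{\rm K}$ because $Q=qI$. ∎
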